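# A short proof of a corrected convergence theorem for split trifunction equilibrium and fixed point problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Abass et al. (2022) stated a strong convergence theorem for a Halpern-type method that seeks a common solution of a split trifunction equilibrium problem and a fixed point problem for finitely many Bregman quasi-nonexpansive mappings. That statement is false as printed. We make five corrections. A sign is reversed, the resolvent in the second space is the metric one, the step sizes stay away from the ends of their interval, common asymptotic fixed points are fixed points, and the trifunctions are monotone. Examples show that none of these can be omitted. We then give a short proof of the corrected theorem, with the original conclusion and control conditions, when the first space is $p$-uniformly convex, the second is uniformly convex, and both are uniformly smooth. The proof consists of one recursive inequality and one weak compactness argument.

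## 1. Introduction

Throughout, Banach spaces are real, $p,q>1$ and $\frac1p+\frac1q=1$. If $E$ is uniformly convex and uniformly smooth, then $E$ is reflexive, and each $x\in E$ determines a unique $Jx\in E^*$ with
$$\langle Jx,x\rangle=\|x\|^p,\qquad \|Jx\|=\|x\|^{p-1}.$$
The duality mapping $J$ is odd, bijective, strictly monotone and uniformly continuous on bounded sets (see [8]). We use the same letter $J$ in every space.

One calls $E$ *$p$-uniformly convex* if its modulus of convexity satisfies $\delta_E(s)\ge cs^p$ for some $c>0$. In that case $E^*$ is $q$-uniformly smooth, and a *smoothness constant* is a number $C_q>0$ such that
$$\|\xi-\eta\|^q\le\|\xi\|^q-q\langle\eta,J^{-1}\xi\rangle+C_q\|\eta\|^q,\qquad \xi,\eta\in E^*\tag{1.1}$$
(see [21]). Taking $\eta=s\xi\neq0$ with $s\to0$ shows that $q\le2$, so we assume $p\ge2$.

**Definition 1.1.** The *Bregman distance* on $E$ is
$$\Delta(x,y)=\tfrac1q\|Jx\|^q-\langle Jx,y\rangle+\tfrac1p\|y\|^p.$$

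It is nonnegative by Young's inequality. The function $\Delta(x,\cdot)$ is convex and continuous, hence weakly lower semicontinuous. Its minimizer over a set $C$, when there is exactly one, is the *Bregman projection* $\Pi_Cx$.

Let $C\subset E$ be closed and convex. A mapping $T:C\to E$ with fixed point set $Fix(T)\ne\emptyset$ is *Bregman quasi-nonexpansive* if
$$\Delta(Tx,z)\le\Delta(x,z),\qquad x\in C,\ z\in Fix(T).$$
This is the inequality used in the proof in [1], at (3.7), although the definition there lists the arguments in the opposite order. The set $\widehat{Fix}(T)$ of *asymptotic fixed points* consists of the weak limits of sequences $\{y_n\}\subset C$ with $y_n-Ty_n\to0$.

**Definition 1.2.** A trifunction $F:C\times C\times C\to\mathbb R$ is *admissible* if it is continuous and, for each $x\in C$, the function $F(\cdot,x,x)$ is convex and $F(x,x,x)=0$. It is *monotone* if
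$$F(y,x,x)+F(x,y,y)\le0,\qquad x,y\in C.\tag{1.2}$$

**Remark 1.3.** The trifunctions in [1] are admissible. They are also generalized relaxed $\alpha$-monotone, with
$$F(y,x,y)-F(y,x,x)\ge\alpha(x,y),\qquad \alpha(x,y)+\alpha(y,x)\ge0.$$
These conditions imply (1.2) if $F(x,y,z)+F(y,x,z)\le0$, as in the model case $F(x,y,z)=\langle Bz,x-y\rangle$. Indeed, the left side of (1.2) is then at most $-\alpha(x,y)$ and, by symmetry, at most $-\alpha(y,x)$. On their own they do not imply (1.2); see Example 4.5.

Equilibrium problems for bifunctions were studied by Blum and Oettli [6], and their split version by Kazmi and Rizvi [11]. The trifunction problem of Mahato, Noor and Sahu [13] asks for a point of
$$EP(F)=\{x\in C: F(y,x,x)\ge0\ \text{ for all }y\in C\}.$$
Two resolvents are associated with it. For $r>0$ and $w\in E$, the *Bregman resolvent* $T_r^Fw$ and the *metric resolvent* $S_r^Fw$ are the points $v\in C$ that satisfy, respectively,
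$$F(y,v,v)+\tfrac1r\langle Jv-Jw,y-v\rangle\ge0\quad\text{for all }y\in C,$$
$$F(y,v,v)+\tfrac1r\langle J(v-w),y-v\rangle\ge0\quad\text{for all }y\in C.$$
They coincide in a Hilbert space when $p=2$.

In 2022, Abass et al. [1] considered trifunctions $F_1,F_2$ on bounded closed convex sets $D\subset E_1$ and $G\subset E_2$, a bounded linear operator $A:E_1\to E_2$, and Bregman quasi-nonexpansive mappings $T_1,\dots,T_N$. To find a point of
$$\Gamma=\Big\{x\in EP(F_1)\cap\bigcap_{i=1}^NFix(T_i):\ Ax\in EP(F_2)\Big\},$$
they proposed the following iteration of Halpern type [10], in which $T_0=I$:
$$\begin{cases}u_n=T_{r_n}^{F_1}J^{-1}\big[Jx_n-t_nA^*J(T_{r_n}^{F_2}-I)Ax_n\big],\\[2pt] x_{n+1}=J^{-1}\big[\beta_nJu+(1-\beta_n)\sum_{i=0}^N\alpha_{n,i}JT_iu_n\big].\end{cases}\tag{1.3}$$
As in López et al. [12], the step size does not involve $\|A\|$. When the residual $d_n=(I-T_{r_n}^{F_2})Ax_n$ is nonzero, they require $0<t_n^{q-1}<L_n$, where
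$$L_n=\frac{q\|d_n\|^p}{C_q\|A^*Jd_n\|^q}.\tag{1.4}$$
The constant $C_q$ presupposes that $E_1$ is $p$-uniformly convex, which is the framework announced in [1]. Their Theorem 3.1 asserts that $x_n\to\Pi_\Gamma u$ under conditions (i)–(iii) of Theorem 3.1 below.

That assertion is false as printed, so we prove it with the following corrections. Each supplies something on which the argument in [1] relies.

1. **Sign.** The residual must have the form $I-T$, not $T-I$.
2. **Resolvent.** The resolvent of $F_2$ must match the direction $Jd_n$. The inequality needed at [1, (3.4)] is a property of the metric resolvent.
3. **Step size.** The number $t_n^{q-1}$ must stay a fixed distance from $0$ and from $L_n$. Both margins are used after [1, (3.10)].
4. **Asymptotic fixed points.** We assume $\bigcap_i\widehat{Fix}(T_i)=\bigcap_iFix(T_i)$. This is invoked after [1, (3.25)].
5. **Monotonicity.** We assume (1.2), which yields the resolvent inequalities quoted in [1, Lemma 2.6].

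Section 4 shows that the conclusion fails if any one correction is omitted and the other four are made. Corollary 3.4 treats the other way of making the second correction, which keeps the Bregman resolvent and changes the direction.

The closest earlier results that we know concern $p=2$. Nilsrakoo and Saejung [16] and Aoyama, Kimura and Kohsaka [2] proved Halpern-type theorems for relatively nonexpansive mappings and sequences. Takahashi [19] and Nakajo [15] treated split problems in two Banach spaces. For general $p$, the pairing of a Bregman projection in $E_1$ with a metric projection in $E_2$ appears in Schöpfer, Schuster and Louis [18].

The usual convergence proof, followed in [1] and [2], estimates $\langle Ju-Jz,x_{n+1}-z\rangle$ and distinguishes two cases as in Maingé [14]. Other proofs move the case analysis into a lemma on real sequences; see [17] and [5, Lemma 3.1]. One can also avoid the cases by dividing the residual by $\beta_n$. We use this device, which we recall from Hilbert space work on split problems (cf. [20, 22]).

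Our simplification comes from two further choices. First, we apply the averaging identity for Bregman distances (cf. [4]) to the whole update, anchor included. This yields all the fixed point residuals at once, together with the function $\Delta(u,\cdot)$ that the limit should minimize. Second, we measure the error just after the step involving $A$. All residuals then concern the same point $x_{n+1}$, and consecutive iterates never have to be compared.

## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Lemmas 2.1 and 2.3 are standard (see [4, 7, 21] and [3, 6], respectively), and we prove them in full.

**Lemma 2.1.** *Let $E$ be $p$-uniformly convex and uniformly smooth, and let $x,y,z\in E$.*

(i) $\Delta(x,z)=\Delta(x,y)+\Delta(y,z)+\langle Jx-Jy,y-z\rangle$.

(ii) *If $Jy=\sum_j\lambda_jJy_j$ is a finite convex combination, then*
$$\Delta(y,z)=\sum_j\lambda_j\big[\Delta(y_j,z)-\Delta(y_j,y)\big].$$

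(iii) *If $Jy=Jx-\eta$, then $\Delta(y,z)\le\Delta(x,z)-\langle\eta,x-z\rangle+\frac{C_q}q\|\eta\|^q$.*

(iv) $\Delta(x,z)\ge\frac1pC_q^{1-p}\|x-z\|^p$.

*Proof.* For (i), expand the definition and use $\|Jy\|^q=\|y\|^p=\langle Jy,y\rangle$. For (ii), put $x=y_j$ in (i) and average; the pairings sum to zero. Part (iii) is (1.1) with $\xi=Jx$. For (iv), take $\eta=C_q^{1-p}J(x-z)$ in (iii) and use $\Delta(y,z)\ge0$. ∎

The next result is needed only to show that the resolvents exist.

**Lemma 2.2** (Fan [9]). *Let $C$ be a nonempty subset of a Hausdorff topological vector space, and let $K(y)$, $y\in C$, be compact sets. If $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_jK(y_j)$ for every finite subset $\{y_1,\dots,y_m\}$ of $C$, then $\bigcap_{y\in C}K(y)\ne\emptyset$.*

For a trifunction $F$ on $C$ and $v\in C$, put
$$M_Fv=\{\xi\in E^*: F(y,v,v)\ge\langle\xi,y-v\rangle\ \text{ for all }y\in C\}.$$
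Then $v\in EP(F)$ means $0\in M_Fv$, and the definitions of the resolvents read
$$v=T_r^Fw\iff \tfrac1r(Jw-Jv)\in M_Fv,\qquad v=S_r^Fw\iff\tfrac1rJ(w-v)\in M_Fv.\tag{2.1}$$

**Lemma 2.3.** *Let $C$ be a nonempty bounded closed convex subset of a uniformly convex and uniformly smooth space $E$, and let $F$ be admissible and monotone on $C$.*

(i) *If $\xi\in M_Fv$ and $\xi'\in M_Fv'$, then $\langle\xi-\xi',v-v'\rangle\ge0$.*

(ii) *The points $T_r^Fw$ and $S_r^Fw$ exist and are unique for all $r>0$ and $w\in E$.*

(iii) *If $\xi_n\in M_Fv_n$, $\xi_n\to0$ and $v_n\rightharpoonup v$, then $v\in EP(F)$.*

*Proof.* (i) We have $\langle\xi,v'-v\rangle+\langle\xi',v-v'\rangle\le F(v',v,v)+F(v,v',v')\le0$.

(ii) Let $Bx=\frac1r(Jx-Jw)$ or $Bx=\frac1rJ(x-w)$. We must solve $-Bv\in M_Fv$. Since $B$ is strictly monotone, (i) gives uniqueness.

For existence, put $g(x,y)=F(y,x,x)+\langle Bx,y-x\rangle$. This function is continuous and convex in $y$, with $g(x,x)=0$ and $g(x,y)+g(y,x)\le0$. The sets $K(y)=\{x\in C:g(y,x)\le0\}$ are bounded, closed and convex, hence weakly compact. If a convex combination $x=\sum_j\lambda_jy_j$ belonged to no $K(y_j)$, we would get
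$$0=g(x,x)\le\sum_j\lambda_jg(x,y_j)\le-\sum_j\lambda_jg(y_j,x)<0.$$
So Lemma 2.2 gives $v\in\bigcap_yK(y)$. For $y\in C$, $0<s<1$ and $y_s=v+s(y-v)$,
$$0=g(y_s,y_s)\le sg(y_s,y)+(1-s)g(y_s,v)\le sg(y_s,y).$$
Dividing by $s$ and letting $s\to0$ gives $g(v,y)\ge0$. Thus $-Bv\in M_Fv$.

(iii) Let $v'=T_1^Fv$. By (i), $\langle Jv-Jv'-\xi_n,v'-v_n\rangle\ge0$. In the limit, $\langle Jv-Jv',v'-v\rangle\ge0$. Hence $v'=v$, and (2.1) gives $0\in M_Fv$. ∎

## 3. Main results

**Theorem 3.1.** *Let $E_1$ be $p$-uniformly convex and uniformly smooth, with $C_q$ as in (1.1), and let $E_2$ be uniformly convex and uniformly smooth. Let $D\subset E_1$ and $G\subset E_2$ be nonempty, bounded, closed and convex, and let $A:E_1\to E_2$ be bounded and linear. Let $F_1$ and $F_2$ be admissible monotone trifunctions on $D$ and $G$. Let $T_1,\dots,T_N:D\to E_1$ be Bregman quasi-nonexpansive with*
$$\bigcap_{i=1}^N\widehat{Fix}(T_i)=\bigcap_{i=1}^NFix(T_i),\tag{3.1}$$
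*put $T_0=I$, and suppose that $\Gamma\neq\emptyset$. Given $u,x_1\in E_1$, define*
$$\begin{cases}v_n=S_{r_n}^{F_2}Ax_n,\qquad d_n=Ax_n-v_n,\\[2pt] w_n=J^{-1}[Jx_n-t_nA^*Jd_n],\\[2pt] u_n=T_{r_n}^{F_1}w_n,\\[2pt] x_{n+1}=J^{-1}\big[\beta_nJu+(1-\beta_n)\sum_{i=0}^N\alpha_{n,i}JT_iu_n\big].\end{cases}\tag{3.2}$$
*If $d_n=0$, let $t_n\ge0$ be arbitrary. Otherwise, with $L_n$ given by (1.4) and a fixed $\epsilon>0$, let*
$$\epsilon\le t_n^{q-1}\le L_n-\epsilon.\tag{3.3}$$
*Assume that $r_n>0$, $\beta_n,\alpha_{n,i}\in(0,1)$, $\sum_{i=0}^N\alpha_{n,i}=1$, and*

(i) $\beta_n\to0$ *and* $\sum_n\beta_n=\infty$;

(ii) $\liminf_nr_n>0$;

(iii) $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ *for* $1\le i\le N$.

*Then $\Pi_\Gamma u$ is well defined and $x_n\to\Pi_\Gamma u$.*

*Proof.* The set $\Gamma\subset D$ is bounded. It is weakly sequentially closed by (3.1) and Lemma 2.3(iii) with $\xi_n=0$. Hence $\Delta(u,\cdot)$ has a minimizer $z$ on $\Gamma$. We show that $x_n\to z$, which also proves that the minimizer is unique. Put $a_n=\Delta(w_n,z)$.

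**The recursive inequality.** By (2.1) and Lemma 2.3(i), $\langle Jd_n,v_n-Az\rangle\ge0$, that is,
$$\langle A^*Jd_n,x_n-z\rangle\ge\|d_n\|^p.$$
In particular, $L_n$ is defined whenever $d_n\ne0$. In that case write $s=t_n^{q-1}$, so that $t_n=s^{p-1}$. By (3.3) and $p\ge2$,
$$t_n\Big(1-\frac s{L_n}\Big)\ge\frac{s^{p-1}\epsilon}{s+\epsilon}\ge\frac{\epsilon^{p-1}}2=:\kappa.$$
Lemma 2.1(iii) with $\eta=t_nA^*Jd_n$ therefore gives
$$a_n\le\Delta(x_n,z)-\kappa\|d_n\|^p.\tag{3.4}$$
This also holds when $d_n=0$, since then $w_n=x_n$.

Again by (2.1) and Lemma 2.3(i), $\langle Jw_n-Ju_n,u_n-z\rangle\ge0$. Quasi-nonexpansiveness and Lemma 2.1(i) give
$$\Delta(T_iu_n,z)\le\Delta(u_n,z)\le a_n-\Delta(w_n,u_n),\qquad0\le i\le N.$$
Applying Lemma 2.1(ii) to the last line of (3.2), we obtain
$$\Delta(x_{n+1},z)\le\beta_n\big[\Delta(u,z)-\Delta(u,x_{n+1})\big]+(1-\beta_n)(a_n-e_n),\tag{3.5}$$
where
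$$e_n=\Delta(w_n,u_n)+\sum_{i=0}^N\alpha_{n,i}\Delta(T_iu_n,x_{n+1}).$$
Put $R_n=(1-\beta_n)e_n+\kappa\|d_{n+1}\|^p\ge0$. Then (3.5), together with (3.4) at index $n+1$, yields
$$a_{n+1}\le(1-\beta_n)a_n+\beta_n\Big[\Delta(u,z)-\Delta(u,x_{n+1})-\frac{R_n}{\beta_n}\Big].\tag{3.6}$$

**The compactness argument.** Fix $\delta>0$. We claim that the bracket in (3.6) is at most $\delta$ for all large $n$. Otherwise,
$$\Delta(u,x_{n+1})+\frac{R_n}{\beta_n}<\Delta(u,z)-\delta$$
along a subsequence, along which all limits in the proof of this claim are taken. Both terms on the left are nonnegative. Hence $R_n\to0$, and $x_{n+1}$ is bounded by Lemma 2.1(iv). Passing to a further subsequence, we have
$$x_{n+1}\rightharpoonup x^*,\qquad\Delta(u,x^*)\le\Delta(u,z)-\delta.\tag{3.7}$$
Condition (iii) keeps every $\alpha_{n,i}$, $0\le i\le N$, away from zero. So $R_n\to0$ and Lemma 2.1(iv) give
$$d_{n+1}\to0,\qquad w_n-u_n\to0,\qquad T_iu_n-x_{n+1}\to0\quad(0\le i\le N).$$
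Since $T_0=I$, it follows that $u_n\rightharpoonup x^*$ and $u_n-T_iu_n\to0$. Thus $x^*\in\bigcap_iFix(T_i)$ by (3.1).

Also, $v_{n+1}=Ax_{n+1}-d_{n+1}\rightharpoonup Ax^*$. By condition (ii) and the uniform continuity of $J$ on bounded sets, the elements
$$\frac{Jw_n-Ju_n}{r_n}\in M_{F_1}u_n,\qquad\frac{Jd_{n+1}}{r_{n+1}}\in M_{F_2}v_{n+1}$$
tend to zero. Lemma 2.3(iii) gives $x^*\in EP(F_1)$ and $Ax^*\in EP(F_2)$. Hence $x^*\in\Gamma$, and (3.7) contradicts the choice of $z$. This proves the claim.

Consequently $a_{n+1}-\delta\le(1-\beta_n)(a_n-\delta)$ from some index $m$ on. By condition (i),
$$a_{n+1}-\delta\le(a_m-\delta)\prod_{k=m}^n(1-\beta_k)\to0.$$
As $\delta$ was arbitrary, $a_n\to0$. Finally, (3.5) gives $\Delta(x_{n+1},z)\le\beta_n\Delta(u,z)+a_n\to0$, so $x_n\to z$ by Lemma 2.1(iv). ∎

**Remark 3.2.**

1. The method still needs no knowledge of $\|A\|$. When $d_n\ne0$ we have $L_n\ge q/(C_q\|A\|^q)$. So the choice $t_n^{q-1}=L_n/2$ satisfies (3.3) for some $\epsilon$, whose value is never used.

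2. Lemma 2.1(ii) replaces both the uniform convexity estimate for averages and the inequality for the auxiliary function $V_p$ [1, Lemmas 2.2 and 2.3]. Their counterparts are also used in [2].

3. The proof needs no preliminary bound on $\{x_n\}$, no estimate of $x_{n+1}-x_n$ or $w_n-x_n$, and no upper bound on $\{t_n\}$. It uses neither the convexity of $\Gamma$ nor the variational characterization of $\Pi_\Gamma$, and it invokes no lemma on real sequences.

4. The assumptions on $F_1$ and $F_2$ enter only through Lemma 2.3(i) and (ii), from which part (iii) was deduced. The theorem therefore holds for any trifunctions with those two properties.

We record two consequences, both of which retain the resolvents of [1].

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, let $p=2$ and let $E_2$ be a Hilbert space. Then the iteration (1.3), with $I-T_{r_n}^{F_2}$ in place of $T_{r_n}^{F_2}-I$, converges strongly to $\Pi_\Gamma u$.*

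*Proof.* Here $J$ is linear on $E_2$, so $S_r^{F_2}=T_r^{F_2}$. ∎

**Corollary 3.4.** *In Theorem 3.1, let $E_2$ also be $p$-uniformly convex. Replace the first two lines of (3.2) by*
$$v_n=T_{r_n}^{F_2}Ax_n,\quad d_n=Ax_n-v_n,\quad\eta_n=JAx_n-Jv_n,\quad w_n=J^{-1}[Jx_n-t_nA^*\eta_n].$$
*Put $\sigma_n=\langle\eta_n,d_n\rangle$, and replace (3.3) by*
$$t_n^{q-1}=\rho_n\frac{q\sigma_n}{C_q\|A^*\eta_n\|^q},\qquad\rho\le\rho_n\le1-\rho,$$
*for a fixed $\rho>0$. Then $x_n\to\Pi_\Gamma u$.*

*Proof.* Lemma 2.3(i) now gives $\langle A^*\eta_n,x_n-z\rangle\ge\sigma_n$, and $\sigma_n>0$ if $d_n\ne0$. By Lemma 2.1(iii), (3.4) holds with $\kappa\|d_n\|^p$ replaced by $\gamma_n=\rho t_n\sigma_n$. Moreover,
$$\gamma_n\|A^*\eta_n\|^p\ge\rho(\rho q/C_q)^{p-1}\sigma_n^p.$$
Make the same replacement in $R_n$. Along the subsequence in (3.7), $\gamma_{n+1}\to0$ and $\eta_{n+1}$ is bounded, so $\sigma_{n+1}\to0$. Since $\sigma_n=\Delta(Ax_n,v_n)+\Delta(v_n,Ax_n)$, Lemma 2.1(iv) in $E_2$ gives $d_{n+1}\to0$. Hence $\eta_{n+1}/r_{n+1}\in M_{F_2}v_{n+1}$ tends to zero. The rest of the proof is unchanged. ∎

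## 4. Numerical examples

Each example satisfies the hypotheses of [1, Theorem 3.1], with $\alpha\equiv0$, and includes all the corrections except the one named. Unless stated otherwise,
$$E_1=E_2=\mathbb R,\quad p=2,\quad C_2=1,\quad A=I,\quad D=G=[0,1],\quad F_1=F_2=0,$$
$$N=1,\quad T_1=I,\quad\alpha_{n,0}=\alpha_{n,1}=r_n=\tfrac12,\quad\beta_n=\tfrac1{n+1},\quad u=x_1=1.$$
In every case $\Gamma=\{0\}$ but $x_n\not\to0$. All computations are exact.

**Example 4.1 (sign).** Let $G=\{0\}$, so that $d_n=x_n$ and $L_n=2$, and take $t_n=1$. If $x_n=1$, then (1.3) gives $u_n=\Pi_D(2)=1$ and $x_{n+1}=1$. Thus $x_n\equiv1$. This example refutes the statement exactly as printed.

**Example 4.2 (resolvent).** Let $p=4$ and $E_2=(\mathbb R^2,\|\cdot\|_4)$, so that $J(a,b)=(a^3,b^3)$. Let
$$Ax=x(5,1),\qquad G=\{s(4,3):0\le s\le1\},$$
and use $T_{r_n}^{F_2}$ in place of $S_{r_n}^{F_2}$ in (3.2). Since
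$$\langle J(5,1)-J(4,3),(4,3)\rangle=166>0,$$
we have $T_{r_n}^{F_2}(5,1)=(4,3)$. If $x_n=1$, then $d_n=(1,-2)$ and $A^*Jd_n=5-8=-3$. Hence $w_n^3=1+3t_n>1$, which gives $u_n=1$ and $x_{n+1}=1$. So $x_n\equiv1$ for every choice of positive step sizes.

**Example 4.3 (step size).** Let $G=\{0\}$ and $D=[-1,1]$. Then $L_n=2$, and for $0<t_n<2$ the scheme (3.2) becomes
$$x_{n+1}=\beta_n+(1-\beta_n)(1-t_n)x_n\in[-1,1].$$
If the lower margin is omitted, take $t_n=2^{-n-1}$. By induction, $x_{n+1}\ge x_n-t_n$ and $x_n\ge\frac12$.

If the upper margin is omitted, put $h_n=4^{-n-1}$ and $t_n=2-h_n$. Take $\beta_n=h_n$ for odd $n$ and $\beta_n=\frac1{n+1}$ for even $n$, and let $b_n=(-1)^{n+1}x_n$. As long as $b_n\in[0,1]$, we have $b_{n+1}\ge b_n-3h_n$ for odd $n$ and $b_{n+1}\ge b_n-h_n$ for even $n$. Since $b_1=1$ and $\sum_n3h_n=\frac14$, it follows that $|x_n|\ge\frac34$ for all $n$.

**Example 4.4 (asymptotic fixed points).** Let $T_1x=0$ for $x\le\frac12$ and $T_1x=\frac12$ for $x>\frac12$. Then $Fix(T_1)=\{0\}$ and $|T_1x|\le|x|$. If $x_n\in(\frac12,1]$, then $u_n=w_n=x_n$ and
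$$x_{n+1}=\beta_n+(1-\beta_n)\big(\tfrac12x_n+\tfrac14\big)\in(\tfrac12,1].$$

**Example 4.5 (monotonicity).** Let $T_1x=x/2$ and $F_1(y,x,z)=-x(y-x)$. This trifunction is continuous, affine in $y$, zero when $y=x$, and independent of $z$. It therefore meets all the requirements of [1], but it violates (1.2).

For $r=\frac12$, its resolvent inequality is $(v-2w)(y-v)\ge0$ for all $y\in[0,1]$. When $w\ge0$, the only solution is $v=\min\{2w,1\}$. If $x_n\in[\frac34,1]$, then $w_n=x_n$, $u_n=1$ and
$$x_{n+1}=\beta_n+\tfrac34(1-\beta_n)\in[\tfrac34,1].$$
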